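# The asymptotic approximation threshold of clique packing with signed weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of packing disjoint vertex sets of size at most $k$, with maximum total edge weight, in a complete graph whose weights may have either sign. Let $\gamma=2\min_{t>0}(e^t-1)/t^2=3.088\ldots$. For every sufficiently large fixed $k$, we give a randomized polynomial-time algorithm with approximation ratio $\gamma\ln k+O(\ln\ln k)$. For every $\varepsilon>0$ and all sufficiently large fixed $k$, the ratio $(\gamma-\varepsilon)\ln k$ is NP-hard to achieve. Both bounds also hold for partitions into sets of size exactly $k$, when a partition is measured by its gain over a random one. We further show that the integrality gap of the set packing relaxation is $(\gamma+o(1))\ln k$.

*Keywords:* Analysis of algorithms; Clique packing; Hardness of approximation; Integrality gap

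## 1. Introduction

Consider a complete graph on a set $V$ of $n$ vertices, in which each edge $uv$ has a rational weight $w(uv)$ of arbitrary sign. For $S\subseteq V$, write $w(S)$ for the total weight of the edges inside $S$. A *$k$-packing* is a family of disjoint vertex sets of size at most $k$, and its weight is the sum of their weights. It is *perfect* if it consists of $n/k$ sets of size $k$. The SIGNED $k$-CLIQUE PACKING PROBLEM asks for a $k$-packing of maximum weight.

Signs also arise in the classical problem of finding a heaviest perfect packing under nonnegative weights, whose case $k=3$ is maximum triangle packing. Adding a large constant to all weights leaves the ranking of the perfect packings unchanged, yet makes each of them nearly optimal. A measure that is unaffected by this change is the *gain* of a perfect packing: its weight minus the mean weight $\frac{k-1}{n-1}w(V)$ of all perfect packings. The $k$-CLIQUE PACKING GAIN PROBLEM asks, when $k$ divides $n$, for a perfect packing of maximum gain.

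An algorithm is a *$\rho$-approximation* if the expected value of its solution is at least $1/\rho$ times the optimum. Define

$$\gamma=2\min_{t>0}\frac{e^t-1}{t^2}=3.088\ldots,$$

and let $\zeta=1.593\ldots$ be the minimizer.

We prove that, unless NP = RP, the best ratio of a randomized polynomial-time algorithm for either problem is

$$(\gamma+o(1))\ln k .$$

Here $k$ is fixed for the purpose of running time, and $o(1)$ refers to $k\to\infty$. The results are asymptotic and give no new bound for triangles. The best earlier ratio that we know for the signed problem is linear in $k$.

The algorithms are given in Sections 3 and 4, and the hardness result in Section 5. Section 6 shows that the same expression is the integrality gap of the natural linear program. This also determines, asymptotically, the worst-case cost of stabilizing a weighted graph game.

## 2. Related literature

Hassin and Rubinstein [13] were the first to guarantee more than half of the optimum for maximum triangle packing with nonnegative weights. The algorithms then known for weighted 3-set packing stopped at one half. Their improvement used the fact that the weight of a triangle is a sum over its edges. General weighted 3-set packing has since reached the ratio $3/2+\varepsilon$ [22]. Our starting point is the question of how much the sum structure alone is worth, without nonnegativity, as the sets grow.

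SIGNED $k$-CLIQUE PACKING is a special case of WEIGHTED $k$-SET PACKING, and so it can be approximated within $(\frac14+\varepsilon)k+O_\varepsilon(1)$ [23]. For set packing a linear ratio is unavoidable under standard complexity assumptions [17,23]. The same would be true of our problem if vertices also had signed weights. Indeed, a set $F$ can be represented by a new vertex of weight $1-|F|$, joined to the elements of $F$ by unit edges, with prohibitive weights between new vertices.

Without a size bound the problem is the CLIQUE PARTITIONING PROBLEM [11]. Mehrotra and Trick [18] studied the linear program that we use, with and without capacities. Constant ratios are known for minor-free and bounded degree graphs [4]. Bullinger et al. [5] showed that the ratio $n^{1-\varepsilon}$ is NP-hard in general. Thus an algorithm with our ratio cannot be expected to run in time polynomial in both $n$ and $k$.

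For nonnegative weights, Feo and Khellaf [10] gave matching algorithms for partitions into equal parts. Abraham et al. [1] obtained a constant ratio for auctions with nonnegative pairwise values. Measures of approximation that are invariant under shifts were studied by Hassin and Khuller [12], and the gain over a random solution by Håstad and Venkatesh [14].

We use several existing ideas. Sampling sets from a linear program, so that each item is claimed logarithmically many times, appears in Dobzinski et al. [8]. Our analysis rests on the logarithmic Grothendieck-type inequality of Nemirovski et al. [19] and Charikar and Wirth [6]. The latter applied it to correlation clustering without size bounds. Our reduction uses partition systems in the manner of Feige [9], Trevisan [21] and Hazan et al. [16]. To match the two bounds, we prove that a set tolerates the loss of roughly a $k^{-1/2}$ fraction of its vertices (Lemma 2), and we construct weights for which it tolerates little more (Lemma 5).

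## 3. Signed clique packing

Throughout, $k$ is sufficiently large, $\ell=\ln k$, and the constants in $O(\cdot)$ are absolute. We write $a^+=\max\{a,0\}$.

A *fractional packing* assigns a number $x_S\ge0$ to each set $S$ of size at most $k$, so that $\sum_{S\ni v}x_S\le1$ for every $v$. Its weight is $w(x)=\sum_S x_Sw(S)$. Let $lp$ be the maximum of $w(x)$, and let $opt\le lp$ be the maximum weight of a $k$-packing.

Put $f(S)=\max_{T\subseteq S}w(T)\ge0$. Replacing each set by its heaviest subset shows that every fractional packing satisfies

$$\sum_S x_Sf(S)\le lp. \tag{1}$$

Our parameters are

$$\eta=\frac1{\ell^7\sqrt k},\qquad \lambda=2\ln\frac1\eta,\qquad C=\left\lceil\frac\lambda\zeta\right\rceil,\qquad R=\frac{\lambda}{2(e^\zeta-1)} .$$

They satisfy

$$C^2/R=\gamma\lambda+O(1)=\gamma\ln k+O(\ln\ln k). \tag{2}$$

The algorithm computes an optimal fractional packing and applies Procedure *Share* (Fig. 1).

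```
Share
input    A fractional packing x.
returns  A k-packing.
begin
  For every S, independently, create a Poisson number
    of copies of S, with mean R·x_S.
  Call a vertex overloaded if it lies in more than C copies.
  for every vertex v that is not overloaded, independently:
     Assign v to at most one of the copies containing it,
     choosing each of them with probability exactly 1/C.
  end for
  The piece of a copy is the set of vertices assigned to it.
  return the pieces of positive weight.
end Share
```

Fig. 1. Procedure *Share*.

A vertex uses the probability $1/C$ even when it lies in few copies. The expected contributions of the positive and negative edges of a copy are therefore scaled by the same factor. Only the overloaded vertices disturb this, and the next two lemmas bound their effect.

We need the following theorem [6,19]. If $W$ is a real symmetric matrix of order at most $k$ with zero diagonal, then

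$$\max\{\langle W,X\rangle: X\succeq0,\ X_{vv}=1\ \text{for all } v\}\le O(\ell)\max_{\sigma_v=\pm1}\sigma^{\mathsf T}W\sigma. \tag{3}$$

**Lemma 1.** *Suppose that $|S|\le k$ and $w(S)\ge0$. There are vectors $p_v$, $v\in S$, with $\sum_{v\in S}\|p_v\|^2=O(\ell f(S))$, such that for every $T\subseteq S$,*

$$2w(T)=\sum_{v\in T}\|p_v\|^2-\|p(T)\|^2,\qquad\text{where } p(T)=\sum_{v\in T}p_v. \tag{4}$$

**Proof.** Let $W$ be the weight matrix of $S$. If $\sigma$ equals $1$ on $T$ and $-1$ on $S\setminus T$, then

$$\sigma^{\mathsf T}W\sigma=4w(T)+4w(S\setminus T)-2w(S)\le8f(S).$$

The semidefinite program in (3) is strictly feasible. By duality there is a vector $z$ with $\operatorname{diag}(z)-W\succeq0$ and $\sum_v z_v=O(\ell f(S))$. Choose vectors $p_v$ with Gram matrix $\operatorname{diag}(z)-W$. Then $\langle p_u,p_v\rangle=-w(uv)$ for $u\ne v$, which gives (4). □

**Lemma 2.** *Let $|S|\le k$, and let $D$ be a random subset of $S$ with $\Pr(v\in D)\le\eta$ for every $v$. No independence is assumed. Then*

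$$\mathbb E\,[w(S\setminus D)^+]\ge w(S)-O(\ell^{-3})f(S).$$

**Proof.** We may assume that $w(S)>0$. Take the vectors of Lemma 1, and put

$$Z=\sum_{v\in S}\|p_v\|^2,\qquad h=\sum_{v\in D}\|p_v\|.$$

By (4), $\|p(S)\|\le\sqrt Z$. By the Cauchy–Schwarz inequality, $\mathbb E h\le\eta\sqrt{kZ}=\ell^{-7}\sqrt Z$. Hence $h\le\ell^{-4}\sqrt Z$ with probability at least $1-\ell^{-3}$. In this event (4) gives

$$\begin{aligned}
2w(S\setminus D)-2w(S)&=-\sum_{v\in D}\|p_v\|^2+2\langle p(S),p(D)\rangle-\|p(D)\|^2\\
&\ge-2h^2-2h\sqrt Z\ \ge\ -4\ell^{-4}Z.
\end{aligned}$$

The claim follows from $Z=O(\ell f(S))$ and $w(S)\le f(S)$. □

**Lemma 3.** *For every fractional packing $x$, the expected weight returned by Share is at least*

$$\frac R{C^2}\bigl(w(x)-O(\ell^{-3})\,lp\bigr).$$

**Proof.** A Poisson variable $N$ with mean $\mu$ satisfies $\mathbb E[N\phi(N)]=\mu\,\mathbb E\phi(N+1)$ for bounded $\phi$. Therefore the expected contribution of all copies of $S$ is $Rx_S$ times that of one *extra copy* of $S$, added to the sample.

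Let $D$ be the set of overloaded vertices of the extra copy. A vertex of $S$ belongs to $D$ exactly when at least $C$ other copies contain it. The number of these copies is Poisson with mean at most $R$. Thus

$$\Pr(v\in D)\le\exp\bigl(R(e^\zeta-1)-\zeta C\bigr)\le e^{-\lambda/2}=\eta .$$

Given the sample, the piece $T$ of the extra copy contains each vertex of $S\setminus D$ independently with probability $1/C$. Its conditional expected weight is $w(S\setminus D)/C^2$. By convexity,

$$\mathbb E[w(T)^+]\ge\mathbb E[w(S\setminus D)^+]/C^2 .$$

Apply Lemma 2, multiply by $Rx_S$, sum over $S$, and use (1). □

**Theorem 1.** *For every sufficiently large fixed $k$, a randomized polynomial-time algorithm finds a $k$-packing of expected weight at least $lp/(\gamma\ln k+O(\ln\ln k))$.*

**Proof.** Apply Lemma 3 with $w(x)=lp$, and use (2). □

The linear program has at most $n^k$ variables, and solving it dominates the running time. The random variables can be generated with negligible error in polynomial time.

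## 4. Perfect packings

We turn to the gain problem. Instances with $n<k^3$ are solved by enumeration, so assume that $n\ge k^3$. Put

$$c_u=\frac1{n-2}\Bigl(\sum_{v\ne u}w(uv)-\frac{w(V)}{n-1}\Bigr),$$

and replace $w(uv)$ by $w(uv)-c_u-c_v$. After this change the weights at every vertex sum to zero, and the weight of every perfect packing equals its original gain. In this section $w$, $opt$ and $lp$ refer to the new weights. The maximum gain is denoted by $opt_g$.

The difficulty is to complete the pieces to a perfect packing without picking up negative weight. This is possible when they have equal sizes.

**Lemma 4.** *Let $2\le s\le k/10$. Suppose we are given disjoint pieces of size $s$, of total weight $W\ge0$, that cover at most $n/4$ vertices. In polynomial time we can construct a random perfect packing of expected weight at least $(1-3k/n)W$.*

**Proof.** Let there be $j$ pieces. If $j=0$, return a uniformly random perfect packing. Otherwise let $A$ be their union and $B=V\setminus A$, and put $a=|A|$, $b=|B|$ and $g=n/k$.

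A *scheme* prescribes how many pieces go into each of the $g$ sets of the packing. The pieces are then placed uniformly at random, and the vacant places are filled uniformly at random from $B$. Let $p_{AA}$ be the probability that two given vertices of different pieces end up together. Define $p_{AB}$ and $p_{BB}$ similarly, and put

$$\Delta=p_{AA}+p_{BB}-2p_{AB}.$$

Since the weights at each vertex sum to zero, $w(B)=w(A)$, and the edges between $A$ and $B$ weigh $-2w(A)$. Also $2p_{AB}\le2k/b\le3k/n$. If $j=1$, the expected weight is $(1+p_{BB}-2p_{AB})W$, which suffices. If $j\ge2$, it is

$$(1-p_{AA})W+\Delta\,w(A). \tag{5}$$

We exhibit one scheme with $\Delta\ge0$ and one with $\Delta\le0$. A suitable random choice between them has $\Delta=0$, and hence $p_{AA}\le2p_{AB}\le3k/n$. The lemma then follows from (5).

*The concentrated scheme.* Put $\lfloor k/s\rfloor$ pieces in each set until they run out. If they all fit in one set, then $p_{AA}=1$. Otherwise at least half of them lie in sets with more than $k-s$ vertices of $A$, and so

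$$p_{AA}\ge\frac{k-2s}{2a}\ge\frac{1.6k}{n},\qquad p_{AB}\le\frac{k+s}{2b}\le\frac{0.8k}{n}.$$

In both cases $\Delta\ge0$.

*The even scheme.* Let the numbers of pieces in the sets differ by at most one. If $j\le g$, then $p_{AA}=0$, $p_{AB}=(k-s)/b$ and $p_{BB}\le k/b$, so $\Delta\le0$.

Suppose that $j>g$, and let the $i$th set contain $a_i$ vertices of $A$. Put $\alpha_i=a_i/a$ and $\beta_i=(k-a_i)/b$. Counting pairs gives

$$p_{AA}=\sum_i\alpha_i^2-\frac sa(1-p_{AA}),\qquad p_{BB}\le\sum_i\beta_i^2,\qquad p_{AB}=\sum_i\alpha_i\beta_i .$$

Here $p_{AA}\le k/a\le\frac12$. Since $gs\le a$ and $n/b\le4/3$,

$$\sum_i(\alpha_i-\beta_i)^2=\Bigl(\frac n{ab}\Bigr)^2\sum_i\Bigl(a_i-\frac ag\Bigr)^2\le\frac{16}{9a^2}\cdot\frac{gs^2}4\le\frac{4s}{9a}.$$

Hence $\Delta\le\frac{4s}{9a}-\frac s{2a}<0$. □

**Theorem 2.** *For every sufficiently large fixed $k$, the gain problem has a randomized polynomial-time $(\gamma\ln k+O(\ln\ln k))$-approximation algorithm.*

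**Proof.** We first show that

$$lp=O(\ell^2)\,opt_g. \tag{6}$$

By Theorem 1 there is a $k$-packing of weight $\Omega(lp/\ell)$ whose sets have positive weights. For some integer $t\ge2$, its sets with sizes in $[t,2t)$ weigh $\Omega(lp/\ell^2)$. Put $s=\min\{t,\lfloor k/10\rfloor\}$. Replace each of these sets by its heaviest subset of size $s$. If there are more than $\lfloor n/(4s)\rfloor$ subsets, keep only that many of the heaviest. By averaging, each operation retains a constant fraction of the weight. Lemma 4 now gives (6).

The algorithm computes a heaviest fractional packing $x$ that uses only sets of size exactly $k$. Thus $w(x)\ge opt_g$. It sets $s=\lceil(1-\ell^{-2})k/C\rceil$, applies *Share* to $x$, and continues as follows.

1. If there are more than $n/(4s)$ copies, discard all pieces.
2. Discard every piece whose size is outside $(1\pm\ell^{-2})k/C$.
3. Replace each remaining piece by its heaviest subset of size $s$, and apply Lemma 4.

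To bound the discarded weight, consider an extra copy of $S$ as in Lemma 3. Its piece survives Steps 1 and 2 unless one of the following events occurs.

- There are more than $n/(4s)$ copies. The number of other copies is Poisson with mean at most $Rn/k$. As $C/R\ge2(e^\zeta-1)/\zeta>4.9$, we have $n/(4s)\ge1.2Rn/k$. By Chebyshev's inequality the probability is $O(k/n)$.
- More than $k\ell^{-3}$ vertices of $S$ are overloaded. The probability is at most $\eta\ell^3$.
- The size of the piece differs from its conditional mean by more than $\ell^{-3}k/C$. The probability is at most $C\ell^6/k$.

These probabilities sum to $O(k^{-1/3})$. A piece of $S$ weighs at most $f(S)$, so by (1) the expected discarded weight is $O(Rk^{-1/3})\,lp$. This is absorbed by the error term of Lemma 3.

Step 3 retains a fraction $1-O(\ell^{-2})$ of the weight. By (6), the expected gain is at least

$$(1-O(\ell^{-2}))\frac R{C^2}\bigl(opt_g-O(\ell^{-3})\,lp\bigr)\ge(1-O(\ell^{-1}))\frac R{C^2}\,opt_g .$$

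The theorem follows from (2). □

## 5. Hardness of approximation

In this section and the next, put

$$L=\Bigl\lfloor\tfrac12\ln k-\sqrt{\ln k}\Bigr\rfloor,\qquad\delta=L^{-2}.$$

Any quantity of the form $e^{2L}L^{O(1)}$ is at most $k$ when $k$ is large.

Let $\mathcal F$ be an indexed family of sets of size $r\ge2$ on a ground set $U$. Call $y:\mathcal F\to\{0\}\cup[\delta,1]$ *admissible* if $\sum_{F\ni e}y_F\le1$ for every $e\in U$. Define

$$\sigma(\mathcal F)=\max\Bigl\{\sum_Fy_F^2: y\text{ is admissible}\Bigr\}.$$

We first construct a graph $G(\mathcal F)$ in which a heavy set must take nearly equal shares of all elements of some $F$. Its weight is then essentially proportional to the square of this share.

Put $m=rL^4$. For each $e\in U$ create a block $B_e$ of $m$ vertices, and for each $F\in\mathcal F$ create a block $A_F$ of $m$ vertices. The nonzero weights are

- $-2$ inside each $B_e$;
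- $-2(r-\delta)$ inside each $A_F$;
- $+2$ between $A_F$ and $B_e$, for $e\in F$;
- $-2k$ between $A_F$ and $A_{F'}$, for $F\ne F'$.

Consider a set with $a$ vertices from $A_F$ and $b_e$ vertices from $B_e$ for each $e\in F$. With $b=\sum_{e\in F}b_e$, its weight is

$$\delta a^2-\sum_{e\in F}(a-b_e)^2+(r-\delta)a+b. \tag{7}$$

**Lemma 5.** *Suppose that $(r+1)m\le k$. The following hold in $G(\mathcal F)$.*

1. *If $\mathcal F$ has $N$ disjoint sets, then $opt\ge\delta m^2N$. If it has a fractional packing of total size $N$, then $lp\ge\delta m^2N$.*
2. *$opt\le\delta m^2\bigl[(1-2/L)^{-2}\sigma(\mathcal F)+10\delta|U|/r\bigr]$.*

**Proof.** The set $A_F\cup\bigcup_{e\in F}B_e$ has at most $k$ vertices, and by (7) it weighs at least $\delta m^2$. This proves the first part.

For the second part, take an optimal packing that covers as few vertices as possible. Every covered vertex then has positive total weight to the rest of its set. Hence no set contains an edge of weight $-2k$, and each set has the form considered in (7), with $a,b\ge1$ and positive weight. Positivity at the individual vertices also gives

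$$b_e\le a\quad(e\in F),\qquad b>(r-\delta)(a-1). \tag{8}$$

The numbers $a-b_e$ are integers, so $ra\le b+\sum_e(a-b_e)^2$. By (7), the weight of the set is at most $\delta a^2+2b$.

Call a set *small* if $a<2rL^2$, and *large* otherwise. A small set with $a\ge2$ has $\delta a^2\le2ra\le8b$, by (8). The bound $\delta a^2\le8b$ also holds when $a=1$. Thus a small set weighs at most $10b$. Since the numbers $b$ sum to at most $m|U|$,

$$opt\le\delta\sum_{\text{large sets}}a^2+10m|U|. \tag{9}$$

In a large set, positivity of (7) gives

$$\sum_{e\in F}(a-b_e)^2\le\delta a^2+2ra\le2\delta a^2.$$

So $b_e\ge(1-2/L)a$ for every $e\in F$. Let $y_F$ be the sum of $(1-2/L)a/m$ over the large sets that meet $A_F$. Every nonzero $y_F$ is at least $\delta$, and $\sum_{F\ni e}y_F\le|B_e|/m=1$. Hence $y$ is admissible, and

$$\sum_{\text{large sets}}a^2\le(1-2/L)^{-2}m^2\sigma(\mathcal F).$$

Substitute this in (9), and use $\delta^2m=r$. □

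The next lemma is a converse to the tail estimate in Lemma 3. It is the reason that $\gamma$ appears in both bounds.

**Lemma 6.** *Let $X_1,\dots,X_q$ be independent variables with values in $[0,1]$. Suppose that $\Pr(X_j>0)\le\delta$ for all $j$, and $\Pr(\sum_jX_j>1)\le e^{-L}$. Then*

$$\sum_j\mathbb EX_j^2\le\frac{1+o(1)}{2\gamma L},$$

*where the $o(1)$ term depends only on $L$.*

**Proof.** Put $\theta=\ln\ln L$. We treat the values above and below $\theta/L$ separately.

*Large values.* Let $y=2^i\theta/L<1$ with $i\ge0$. Put $\mu=\sum_j\Pr(y<X_j\le2y)$ and $h=\lceil1/y\rceil\le2/y$. Each term of $\mu$ is at most $\delta$. We can therefore split the indices greedily into $h$ classes, each contributing at least $\nu=(\mu/h-\delta)^+$ to $\mu$.

If every class contains a variable larger than $y$, the sum exceeds 1. Hence $(1-e^{-\nu})^h\le e^{-L}$. This gives $1-e^{-\nu}\le e^{-Ly/2}\le\frac12$, and so $\nu\le2e^{-Ly/2}$. The values in $(y,2y]$ thus contribute at most

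$$4y^2\mu\le8y\,(\delta+2e^{-Ly/2})$$

to $\sum_j\mathbb EX_j^2$. The sum over $i$ is at most

$$16\delta+\frac{16}L\sum_{i\ge0}2^i\theta\,e^{-2^i\theta/2}=o(1/L).$$

*Small values.* Let $Y_j=X_j$ if $X_j\le\theta/L$, and $Y_j=0$ otherwise. Put $Y=\sum_jY_j$ and $\Lambda(t)=\ln\mathbb Ee^{tY}$. Fix $\varepsilon\in(0,1)$, and suppose that

$$\sum_j\mathbb EY_j^2\ge\frac{(1+\varepsilon)^4}{2\gamma L}.$$

We derive a contradiction when $L$ is large in terms of $\varepsilon$.

For $0\le t\le4L$ we have $\mathbb Ee^{tY_j}-1\le\delta e^{4\theta}=o(1)$. Also $e^u-1\ge\gamma u^2/2$ for all $u\ge0$, by the definition of $\gamma$. Consequently, on this interval,

$$\Lambda(t)\ge\frac1{1+\varepsilon}\sum_j(\mathbb Ee^{tY_j}-1)\ge\frac{(1+\varepsilon)^3t^2}{4L}. \tag{10}$$

By convexity, $\Lambda'(4L)\ge\Lambda(4L)/(4L)>1+\varepsilon/2$. Let $t\in[0,4L]$ be the least number with $\Lambda'(t)\ge1+\varepsilon/2$.

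Consider the measure with density $e^{tY-\Lambda(t)}$. Under it the $Y_j$ are still independent. The mean of $Y$ is $\Lambda'(t)$, and its variance is at most $(\theta/L)\Lambda'(t)$.

If $t=0$, Chebyshev's inequality gives $\Pr(Y>1)\ge\frac12$, a contradiction. If $t>0$, the mean is $1+\varepsilon/2$, and the event $1<Y<1+\varepsilon$ has probability at least $\frac12$ under the new measure. By (10), under the original measure,

$$\Pr(Y>1)\ge\tfrac12e^{\Lambda(t)-(1+\varepsilon)t}\ge\tfrac12e^{-L/(1+\varepsilon)}>e^{-L}.$$

This is again a contradiction. □

**Lemma 7.** *Let $d,q\le L^{O(1)}$ be positive integers. There is a multiset $\Omega$ of $M\le e^LL^{O(1)}$ vectors in $\mathbb Z_d^q$ with the following properties.*

1. *Each coordinate takes each value on exactly $M/d$ members of $\Omega$.*
2. *Let $y:\mathbb Z_d\times\{1,\dots,q\}\to[0,1]$ satisfy $\sum_jy(\omega_j,j)\le1$ for all $\omega\in\Omega$. Suppose that, for each $j$, at most $\delta d$ of the values $y(i,j)$ are nonzero. Then*

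$$\frac1d\sum_{i,j}y(i,j)^2\le\frac{1+o(1)}{2\gamma L}.$$

**Proof.** Encode $\omega$ by the $dq$ indicators of the events $\omega_j=i$. The sets $\{\omega:\sum_jy(\omega_j,j)>1\}$ then become halfspaces, so they have VC-dimension at most $dq+1$. By the $\varepsilon$-net theorem [15], a uniform sample of $O(dqLe^L)$ vectors meets every such set of measure at least $e^{-L}$, with probability at least $\frac23$.

Take such a sample. Replace each vector by its $d$ translates by multiples of $(1,\dots,1)$, and call the result $\Omega$. The first property is immediate.

If $y$ is as in the second property, its halfspace misses $\Omega$ and so has measure less than $e^{-L}$. Apply Lemma 6 to $X_j=y(\omega_j,j)$, with $\omega$ uniform in $\mathbb Z_d^q$. □

We reduce from LABEL COVER. An instance is a bipartite graph with left degrees $d'$ and right degrees $d$, a set of left labels, and the set $\{1,\dots,q\}$ of right labels. Each edge $uv$ has a map $\pi_{uv}$ from left labels to right labels. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

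We use the following consequence of the PCP and parallel repetition theorems [2,20], in the regular form of [9]. For every fixed $\beta\in(0,\frac12)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\beta$ can. The degrees and the numbers of labels depend only on $\beta$, and are at most $\beta^{-O(1)}$.

**Theorem 3.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, both the signed packing problem and the gain problem are NP-hard to approximate within $(\gamma-\varepsilon)\ln k$. For the gain problem this holds even with nonnegative weights.*

**Proof.** Take a LABEL COVER instance with $\beta=L^{-6}$ and $N$ left vertices. Let $\Omega$ be given by Lemma 7. It depends only on $k$. Number the neighbors of each right vertex $v$ by $\mathbb Z_d$, and let $i_v(u)$ be the number of $u$.

The ground set $U$ consists of the left vertices and the pairs $(v,\omega)$, where $v$ is a right vertex and $\omega\in\Omega$. For every left vertex $u$ and left label $\alpha$, the family $\mathcal F$ contains

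$$F(u,\alpha)=\{u\}\cup\{(v,\omega): uv\text{ is an edge and }\omega_{\pi_{uv}(\alpha)}=i_v(u)\}.$$

These sets have size $r=1+d'M/d$, and $|U|=rN$. Moreover, $(r+1)m\le e^{2L}L^{O(1)}\le k$. The reduction outputs $G(\mathcal F)$.

Suppose that a labeling satisfies all edges, giving each left vertex $u$ the label $\alpha_u$. If $v$ has label $j$, then $(v,\omega)$ lies in $F(u,\alpha_u)$ only for the neighbor $u$ with $i_v(u)=\omega_j$. So these $N$ sets are disjoint, and by Lemma 5,

$$opt\ge\delta m^2N. \tag{11}$$

Suppose instead that no labeling satisfies more than a fraction $L^{-6}$ of the edges. Let $y$ be admissible. The element $u$ enforces $\sum_\alpha y_{F(u,\alpha)}\le1$. Hence the list of labels $\alpha$ with $y_{F(u,\alpha)}>0$ has at most $L^2$ members. For each right vertex $v$ define

$$y_v(i_v(u),j)=\sum_{\alpha:\ \pi_{uv}(\alpha)=j}y_{F(u,\alpha)},\qquad p_v=\max_j\frac{|\{i:y_v(i,j)>0\}|}{d}.$$

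Give $v$ a label attaining $p_v$. Give each $u$ a random label from its list, or any label if the list is empty. The expected fraction of satisfied edges is at least $L^{-2}$ times the average of $p_v$. This average is therefore at most $L^{-4}$, and $p_v\le\delta$ for all but a fraction $\delta$ of the right vertices.

The constraint at $(v,\omega)$ says that $\sum_jy_v(\omega_j,j)\le1$. If $p_v\le\delta$, Lemma 7 gives

$$\frac1d\sum_{u\text{ adjacent to }v}\ \sum_\alpha y_{F(u,\alpha)}^2\le\frac1d\sum_{i,j}y_v(i,j)^2\le\frac{1+o(1)}{2\gamma L}.$$

For every other $v$, the left side is at most 1. Averaging over $v$ and using $\delta=o(1/L)$, we get $\sigma(\mathcal F)\le(1+o(1))N/(2\gamma L)$. By Lemma 5,

$$opt\le\delta m^2N\,\frac{1+o(1)}{2\gamma L}. \tag{12}$$

The ratio between (11) and (12) is $(1-o(1))2\gamma L=(\gamma-o(1))\ln k$. This proves the claim for the signed problem.

For the gain problem, let $G(\mathcal F)$ have $n$ vertices. Add vertices whose edges all have weight zero. Choose the new number of vertices $n'$ to be a multiple of $k$, with $n'\ge kn$ and $\frac{k-1}{n'-1}|w(V)|\le1$. Polynomially many vertices suffice.

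Every $k$-packing of the old graph extends to a perfect packing of the same weight. Conversely, every perfect packing restricts to a $k$-packing of the same weight. Thus the maximum gain differs from $opt$ by at most 1, which is negligible in (11) and (12). Finally, adding a constant to all weights makes them nonnegative and changes no gain. □

A randomized algorithm with ratio $(\gamma-\varepsilon)\ln k$ would, on a satisfiable instance, exceed the bound for unsatisfiable instances with probability bounded below in terms of $k$ and $\varepsilon$. Hence no such algorithm runs in polynomial time unless NP = RP.

## 6. The integrality gap

The same construction gives an unconditional lower bound. It applies even when the size restriction is vacuous.

**Theorem 4.** *The supremum of $lp/opt$ over instances of the signed $k$-clique packing problem with $opt>0$ is $(\gamma+o(1))\ln k$. The same holds over instances with $n=k$.*

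**Proof.** The upper bound follows from Theorem 1. For the lower bound, apply Lemma 7 with $d=L^2$ and $q=L^5$.

A uniform vector has more than $(1+L^{-1/2})L^3$ zero coordinates with probability at most $e^{-L^2/3}$, by the Chernoff bound. Each vector in the random construction of $\Omega$ is uniform, and $Me^{-L^2/3}=o(1)$. We may therefore choose $\Omega$ with no such vector.

Let $U=\Omega$, and let $\mathcal F$ consist of the sets $F_j=\{\omega\in\Omega:\omega_j=0\}$, $j=1,\dots,q$. They have size $r=M/d$. Giving each of them the value $1/((1+L^{-1/2})L^3)$ yields a fractional packing of total size $(1-o(1))d$.

For admissible $y$, apply Lemma 7 to the function with $y(0,j)=y_{F_j}$ and $y(i,j)=0$ for $i\ne0$. This is allowed because $\delta d=1$, and it gives $\sigma(\mathcal F)\le(1+o(1))d/(2\gamma L)$. Since $|U|/r=d$, Lemma 5 shows that

$$lp/opt\ge(1-o(1))\,2\gamma L .$$

The graph has $m(M+q)\le e^{2L}L^{O(1)}\le k$ vertices. Pad it to exactly $k$ vertices with zero weights. □

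Theorem 4 has a consequence for the graph games of Deng and Papadimitriou [7]. In these games the vertices are players and a coalition $S$ earns $w(S)$. Take $k=n$. Then $opt$ is the most that the players can earn by splitting into coalitions. By linear programming duality, $lp$ is the least total payment under which every coalition receives at least what it could earn alone.

The ratio $lp/opt$ is the relative cost of stability, which can be of order $\sqrt n$ in general superadditive games [3]. For graph games with arbitrary signs, its worst-case value is $(\gamma+o(1))\ln n$.
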